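# On the simultaneous decay of singular values in crossing matricizations of real tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** The singular values of the matricizations of a tensor decide how well it can be approximated in low-rank formats. Within one dimension tree their decay rates can be compared by SVD truncation, but this tool is lost when the matricizations cross. We determine all algebraic and exponential decay rates that can occur simultaneously in a family of matricizations satisfying a combinatorial condition, called tameness. The family of all matricizations is tame for tensors of order at most five. In every order, so are the union of any two dimension trees, the family of all cyclic intervals of modes, and the family of all one- and two-mode matricizations. For a tame family, a vector of rates is feasible if and only if it is a pointwise maximum of cut functions of weighted graphs on the modes. The proof rests on a sharp inequality: in a tame family, a multiplicative estimate of one Schatten norm by others, with exponents below two, holds for all tensors with constant one as soon as it holds for identity matrices placed in two of the modes. The known rank inequalities in orders four and five are limiting cases. For symmetric and antisymmetric tensors, the feasible rates of all matricizations are found in every order. For general tensors of order six or higher, the family of all matricizations is not covered.

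**Mathematics Subject Classification** 15A18 · 15A69 · 47B10

## 1 Introduction and problem statement

Every splitting of the modes $1,\dots,d$ into two groups $t$ and $t^c$ turns a tensor into a matrix. The singular values of these matricizations control the approximation error in the Tucker, hierarchical Tucker and tensor train formats [7,11,19], and their decay translates into approximation rates [20]. Hackbusch and Uschmajew [12] pointed out that it is unclear which assumptions on several matricizations can be met by one and the same tensor. They posed the feasibility problem for the principal matricizations, and found infeasible configurations close to those of tensors that are essentially matrices.

Much of the later work concerns a single dimension tree. The feasibility problem is a form of the quantum marginal problem [15], which Klyachko [14] solved for principal matricizations of fixed size in terms of Schubert calculus. Explicit inequalities can be found in [4,8,15,18]. Decay rates within one tree are more accessible, since the hierarchical SVD truncates all matricizations of the tree at once, with a controlled error.

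The situation changes for *crossing* matricizations, such as $\{1,2\}$ and $\{1,3\}$ in order four. They arise whenever one reorders the modes, changes the tree, or uses a cyclic network. Truncating one of them may increase the rank of the other.

The closest earlier results concern exact ranks and entropies. Cadney, Huber, Linden and Winter [5] derived rank inequalities in order four from the strong subadditivity of entropy, and showed that one further inequality, $r_{\{1,4\}}\le r_{\{1,2\}}r_{\{1,3\}}$, would complete the list. It was proved by Song, Chen, Sun and Hu [21]. The rank inequalities in order five were recently determined in [22].

These results do not control decay. Ranks are unstable, and are infinite in the cases of interest, while the entropy hardly notices small singular values. For the intermediate Rényi entropies of one fixed order in $(0,1)$, there are no linear inequalities besides nonnegativity [17]. Moreover, the spectra of crossing matricizations cannot in general be flattened simultaneously, even for high tensor powers [6].

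In this paper we show that, for the *tame* families of Definition 1.2, the interconnection between decay rates is completely explained by matrices placed in pairs of modes. We obtain the following results.

- For tame families we find all multiplicative estimates, independent of the mode sizes, of a Schatten norm of one matricization by those of others, with exponents below two. The best constant is always one (Sect. 2.1). For instance, the $\ell^{4/3}$ norm of the singular values for $\{1,4\}$ is at most the geometric mean of the nuclear norms for $\{1,2\}$ and $\{1,3\}$.
- The corresponding rank inequalities remain valid for numerical ranks, up to subpolynomial factors (Sect. 2.6).
- The feasible algebraic and exponential decay rates of a tame family form the same explicit polyhedral cone (Sect. 3.1). This includes all seven matricizations in order four (Sect. 3.2) and all fifteen in order five.
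- For symmetric and antisymmetric tensors of any order, the feasible rates of all matricizations are described by one chain of inequalities (Sect. 3.3).

What is left open is stated in Sect. 3.4. We first fix the notation and formulate the problems.

### 1.1 Preliminaries, definitions, notation

Let each $H_j$ be $\mathbb R^{n_j}$ or the real space $\ell^2$. Tensors $\mathbf X$ are elements of the Hilbert tensor product $H_1\otimes\dots\otimes H_d$, with Frobenius norm $\|\mathbf X\|$. A *cut* is a nonempty proper subset $t\subset\{1,\dots,d\}$, and we do not distinguish between $t$ and its complement $t^c$. We write $H_t=\bigotimes_{j\in t}H_j$ and $n_t=\prod_{j\in t}n_j$. For a vector $x$ we put $x(t)=\sum_{j\in t}x_j$.

The matricization $M^{(t)}_{\mathbf X}\colon H_{t^c}\to H_t$ has singular values $\sigma^{(t)}_1(\mathbf X)\ge\sigma^{(t)}_2(\mathbf X)\ge\dots$. For $p>0$ and real $r\ge0$, let

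$$
\|\mathbf X\|_{t,p}=\Big(\sum_{k\ge1}\sigma_k^{(t)}(\mathbf X)^p\Big)^{1/p},\qquad
\tau_t(\mathbf X,r)=\Big(\sum_{k>r}\sigma_k^{(t)}(\mathbf X)^2\Big)^{1/2}.
$$

The first quantity is the Schatten (quasi-)norm of $M^{(t)}_{\mathbf X}$. The second is its distance to the matrices of rank at most $r$. From $\sigma_k^{(t)}(\mathbf X)\le k^{-1/p}\|\mathbf X\|_{t,p}$ one obtains Stechkin's estimate

$$
\tau_t(\mathbf X,r)\le r^{-(1/p-1/2)}\|\mathbf X\|_{t,p},\qquad r>0,\quad 0<p<2. \tag{1.1}
$$

If $B\subseteq t$ or $B\subseteq t^c$, a linear map applied to the factor $H_B$ multiplies $M^{(t)}_{\mathbf X}$ from one side. Hence it does not increase the rank. If the map is an orthogonal projection, it does not increase any singular value.

**Definition 1.1**

1. A cut $u$ *separates* two modes if it contains exactly one of them.
2. Two cuts $t,u$ *cross* if $t\cap u$, $t\cap u^c$, $t^c\cap u$ and $t^c\cap u^c$ are all nonempty.
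3. A *graph* $w$ assigns a weight $w_{ij}=w_{ji}\ge0$ to every pair of distinct modes. Its *cut function* is $\operatorname{cut}_w(u)=\sum_{i\in u,\,j\notin u}w_{ij}$.
4. A *cover* of $t$ by a family $\mathcal U$ of cuts is a vector $(c_u)_{u\in\mathcal U}$ of nonnegative numbers such that
$$
\sum_{u\text{ separates }i,j}c_u\ge1\qquad\text{for all }i\in t,\ j\in t^c.
$$

If $c$ is a cover of $t$, and $w$ is supported on the pairs separated by $t$, then

$$
\operatorname{cut}_w(t)\le\sum_{u\in\mathcal U}c_u\operatorname{cut}_w(u). \tag{1.2}
$$

**Definition 1.2** A cut $t$ is *tame for* $\mathcal U$ if at least one of the following holds.

- (T1) There are no $u,v\in\mathcal U$ and four modes on which $t,u,v$ induce the three different splittings into two pairs.
- (T2) One of the sets $t,t^c$ has a partition into two nonempty sets $A,B$ such that every $u\in\mathcal U$ crossing $t$ intersects $A\cup B$ exactly in $A$ or exactly in $B$.

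A family $\mathcal T$ is *tame* if each $t\in\mathcal T$ is tame for $\mathcal T$.

Both conditions pass to subfamilies of $\mathcal U$. Families satisfying (T1) throughout are the weakly compatible split systems of Bandelt and Dress [2].

**Proposition 1.3** *The following families are tame:*

1. *the union of the cuts of any two dimension trees;*
2. *all intervals with respect to a cyclic order of the modes;*
3. *all cuts with at most two elements, and hence all cuts when $d\le5$.*

*Proof* Three cuts violating (T1) cross pairwise, whereas two cuts of one tree never cross. This proves the first case. In the second case, no interval splits four modes in the alternating way, so (T1) holds again. In the third case, a cut with one element crosses no other cut and satisfies (T1), and a cut with two elements satisfies (T2). □

We need some facts on entropy. Let $\omega$ be a positive semidefinite matrix of trace one on a finite-dimensional tensor product. For a set $u$ of modes, let $S(u)=-\operatorname{tr}(\omega_u\log\omega_u)$, where $\omega_u$ is the partial trace over all other modes. Strong subadditivity [16] and the Araki–Lieb inequality [1] state that

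$$
S(u\cup v)+S(u\cap v)\le S(u)+S(v), \tag{1.3}
$$

$$
|S(u)-S(v)|\le S(u\cup v)\qquad\text{if }u\cap v=\emptyset. \tag{1.4}
$$

If at most $r$ eigenvalues of $\omega_u$ carry a mass of at least $1-\varepsilon>0$, then grouping the eigenvalues gives

$$
S(u)\le\log r+\varepsilon\log n_u+\log2. \tag{1.5}
$$

When $\omega$ is the orthogonal projection onto the span of a tensor $\mathbf Y\ne0$, we write $S_{\mathbf Y}$. In this case the eigenvalues of $\omega_u$ are $\sigma_k^{(u)}(\mathbf Y)^2/\|\mathbf Y\|^2$, and $S_{\mathbf Y}(u)=S_{\mathbf Y}(u^c)$.

### 1.2 Problem statement

Let $h>0$. We say that a sequence $(\sigma_k)$ has *algebraic rate* $h$, or *exponential rate* $h$, if

$$
\sigma_k\asymp k^{-1/2-1/h},\qquad\text{or}\qquad \log(1/\sigma_k)\asymp k^{1/h},
$$

respectively. Here $\asymp$ means that the quotient lies between two positive constants for large $k$. The rank needed for accuracy $\varepsilon$ is then of order $\varepsilon^{-h}$ or $|\log\varepsilon|^h$. Thus small $h$ means fast decay.

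**Problem 1.4** (*Feasible decay rates*) Given a family $\mathcal T$ of cuts and positive numbers $(h_t)_{t\in\mathcal T}$, is there a tensor whose singular values have rate $h_t$ in every $t\in\mathcal T$?

To exclude a vector of rates, one needs estimates that do not depend on the mode sizes.

**Problem 1.5** (*Schatten norm inequalities*) When is $\|\mathbf X\|_{t,p}$ bounded, uniformly in the mode sizes, by a weighted geometric mean of the quantities $\|\mathbf X\|_{u,p_u}$, $u\in\mathcal U$?

Section 2 treats Problem 1.5, and Sect. 3 applies the result to Problem 1.4.

## 2 Inequalities between the singular values of different matricizations

### 2.1 Identity matrices are the only obstruction

**Theorem 2.1** *Let $t$ be tame for $\mathcal U$. Let $p,p_u\in(0,2)$ and $\theta_u>0$ with $\sum_{u\in\mathcal U}\theta_u=1$. The following are equivalent.*

1. *For all finite or infinite mode sizes and all $\mathbf X$,*
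$$
\|\mathbf X\|_{t,p}\le\prod_{u\in\mathcal U}\|\mathbf X\|_{u,p_u}^{\theta_u}. \tag{2.1}
$$
2. *Inequality (2.1) holds up to a constant factor independent of $\mathbf X$ and of the mode sizes.*
3. *For all $i\in t$ and $j\in t^c$,*
$$
\sum_{u\text{ separates }i,j}\theta_u\Big(\frac1{p_u}-\frac12\Big)\ge\frac1p-\frac12. \tag{2.2}
$$

The first statement implies the second. To get (2.2) from the second, place an $n\times n$ identity matrix in the modes $i,j$ and unit vectors in all other modes. Then $\|\mathbf X\|_{u,q}$ equals $n^{1/q}$ if $u$ separates $i,j$, and $n^{1/2}$ otherwise. Now let $n\to\infty$. The remaining implication is proved in Sects. 2.2–2.5.

It is useful to restate the theorem in terms of the *effective ranks*

$$
\varrho_t(\mathbf X,h)=\Big(\frac{\|\mathbf X\|_{t,p}}{\|\mathbf X\|}\Big)^h,\qquad \frac1p=\frac12+\frac1h.
$$

If $M^{(t)}_{\mathbf X}$ has $r$ nonzero singular values and they are all equal, then $\varrho_t(\mathbf X,h)=r$ for every $h$.

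**Corollary 2.2** *Let $t$ be tame for $\mathcal U$, let $c$ be a cover of $t$ by $\mathcal U$, and let $h_u>0$. Then every $\mathbf X\ne0$ satisfies*

$$
\varrho_t\Big(\mathbf X,\sum_uc_uh_u\Big)\le\prod_{u:\,c_u>0}\varrho_u(\mathbf X,h_u)^{c_u}. \tag{2.3}
$$

*Proof* Omit the cuts with $c_u=0$, put $h=\sum_uc_uh_u$, and take $\theta_u=c_uh_u/h$. Then (2.2) is the cover condition. □

*Remark 2.3* In finite dimensions, $\varrho_t(\mathbf X,h)$ tends to the rank $r_t$ as $h\to0$. So (2.3) contains the inequality $r_t\le\prod_ur_u^{c_u}$. For $d\le5$ these limiting cases are known from [5,21,22].

For $h>0$, $\log\varrho_t$ is the Rényi entropy of order $p/2$. There is no conflict with [17], because (2.3) combines different orders. They are coupled in a similar way as in the chain rules of Dupuis [9]. For $\mathbf X=\sum_{i,j}a_{ij}\,e_i\otimes e_j\otimes e_{(i,j)}$, $t=\{3\}$ and $\mathcal U=\{\{1\},\{2\}\}$, one recovers the mixed-norm estimate behind Littlewood's $4/3$ inequality, see [3].

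### 2.2 An asymptotic statement on ranks

Fix $t$, $\mathcal U$, numbers $a,K,b_u\ge0$, and $\delta>0$. We consider sequences of tensors $\mathbf X_m$ with finite mode sizes, where $m$ runs through an infinite subset of $\mathbb N$. All $o(m)$ terms refer to $m\to\infty$.

**Definition 2.4** The sequence $(\mathbf X_m)$ is *admissible*, with *size vector* $x\in[0,\infty)^d$, if its mode sizes are $n_j=e^{x_jm+o(m)}$ and there are integers $R=R_m=e^{am+o(m)}$ such that

$$
\|\mathbf X_m\|\le e^{Km+o(m)},\qquad R\,\sigma_R^{(t)}(\mathbf X_m)^2\ge e^{-o(m)}, \tag{2.4}
$$

$$
\tau_u(\mathbf X_m,e^{b_um})\le e^{-\delta m+o(m)}\qquad\text{for all }u\in\mathcal U. \tag{2.5}
$$

Thus the tensors contain a part of rank $R$ in the cut $t$ which is much larger than the truncation errors in the cuts $u$. This part may still be exponentially small compared with $\|\mathbf X_m\|$, so entropy inequalities applied to $\mathbf X_m$ itself need not say anything about $a$.

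**Proposition 2.5** *Let $t$ be tame for $\mathcal U$. If an admissible sequence exists, then there is a graph $w$, supported on the pairs separated by $t$, with*

$$
\operatorname{cut}_w(t)=a,\qquad \operatorname{cut}_w(u)\le b_u\quad\text{for all }u\in\mathcal U.
$$

*In particular, $a\le\sum_uc_ub_u$ for every cover $c$ of $t$ by $\mathcal U$.*

Theorem 2.1 follows from this by the tensor power trick.

*Proof of Theorem 2.1* Assume (2.2). First let $\mathbf X\neq0$ have finite mode sizes, and put

$$
\gamma=\tfrac1p-\tfrac12,\quad \gamma_u=\tfrac1{p_u}-\tfrac12,\quad \alpha=\log\|\mathbf X\|_{t,p},\quad \alpha_u=\log\|\mathbf X\|_{u,p_u}.
$$

Let $\mathbf X^{\otimes m}$ be the Kronecker power, regarded as a tensor of order $d$ with mode sizes $n_j^m$. Its matricizations are the Kronecker powers of those of $\mathbf X$, so its Schatten norms are the $m$-th powers of those of $\mathbf X$.

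Write $\sigma_k=\sigma_k^{(t)}(\mathbf X^{\otimes m})$, and let $R$ maximize $k\sigma_k^p$. Then

$$
R\sigma_R^p\le e^{p\alpha m}\le(1+m\log n_t)\,R\sigma_R^p.
$$

Along a subsequence, $R=e^{am+o(m)}$ for some $a\geq0$. Consequently $\sqrt R\,\sigma_R=e^{(\alpha-a\gamma)m+o(m)}$.

Put $\mathbf X_m=\mathbf X^{\otimes m}/(\sqrt R\,\sigma_R)$. Then (2.4) holds with $K=\log\|\mathbf X\|-\alpha+a\gamma$, which is nonnegative because $\|\mathbf X_m\|\ge1$. Given $\delta>0$, estimate (1.1) shows that (2.5) holds with

$$
b_u=(\alpha_u-\alpha+a\gamma+\delta)/\gamma_u.
$$

These numbers are positive since $\alpha_u\ge\log\|\mathbf X\|$. By (2.2), $c_u=\theta_u\gamma_u/\gamma$ is a cover of $t$. Proposition 2.5 therefore gives

$$
a\gamma\le\sum_u\theta_u\alpha_u-\alpha+a\gamma+\delta.
$$

Letting $\delta\to0$ proves (2.1).

For infinite mode sizes, apply this to the finite sections of $\mathbf X$. In every cut, their singular values are bounded by those of $\mathbf X$ and converge to them. Fatou's lemma completes the proof. □

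Proposition 2.5 is proved in three steps. The first two do not use tameness.

### 2.3 Compression of the mode sizes

Every admissible sequence satisfies $x(t)\ge a$ and $x(t^c)\ge a$. We show that the individual modes can be compressed until equality holds, that is, until the matricization in $t$ is essentially square and of full rank. The random compression is modelled on the decoupling step in quantum state merging [13].

**Lemma 2.6** *If an admissible sequence exists, then there is one with $x(t)=x(t^c)=a$.*

*Proof* The set of size vectors of admissible sequences is closed. Indeed, given size vectors $x^{(l)}\to x$, choose from the $l$-th sequence a member with index $m_l>m_{l-1}$ for which all $o(m)$ terms are at most $m_l/l$ in modulus. These members form an admissible sequence with size vector $x$.

Hence we can take an admissible sequence for which $x_1+\dots+x_d$ is minimal. By symmetry it suffices to exclude $x(t)>a$. Assume this inequality, and let $t_+=\{j\in t: x_j>0\}$. Choose numbers $0\le y_j<x_j$, $j\in t_+$, with $y(t_+)>a$, and put $q_j=\lceil e^{y_jm}\rceil$.

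*Choice of a mode.* Let $P$ be the orthogonal projection in $H_t$ onto the span of $R$ leading left singular vectors of $M^{(t)}_{\mathbf X_m}$. For $j\in t_+$, let $P_j=\operatorname{tr}_jP$ be the partial trace over mode $j$, which acts on $H_{t\setminus\{j\}}$. Let $Q_j$ be the spectral projection of $P_j$ for the eigenvalues not exceeding $q_j$. We claim that $\operatorname{tr}(P_jQ_j)/R$ does not tend to zero for at least one $j\in t_+$.

Suppose otherwise, and consider the entropies of $\omega=P/R$, for which $S(t)=\log R$. At most $R/q_j$ eigenvalues of $P_j$ exceed $q_j$, and they carry a fraction $1-o(1)$ of the trace. By (1.5),

$$
S(t)-S(t\setminus\{j\})\ge y_jm-o(m),\qquad j\in t_+.
$$

For $j\in t\setminus t_+$, the same difference is at least $-\log n_j=-o(m)$ by (1.4).

On the other hand, let $t_{\le j}$ and $t_{<j}$ denote the initial segments of $t$. By (1.3), the difference is at most $S(t_{\le j})-S(t_{<j})$. Summing over $j\in t$ gives

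$$
y(t_+)m-o(m)\le S(t)=am+o(m),
$$

a contradiction. So we may fix $j\in t_+$ and $\eta>0$ such that $R':=\operatorname{tr}(P_jQ_j)\ge\eta R$ along a subsequence.

*Compression of this mode.* Write $q=q_j$ and $P'=(I\otimes Q_j)P(I\otimes Q_j)$. Then

$$
0\le P'\le I,\qquad \operatorname{rank}P'\le R,\qquad \operatorname{tr}P'=R',\qquad \operatorname{tr}_jP'\le qI.
$$

Let $L$ be a $q\times n_j$ matrix with independent centered Gaussian entries of variance $1/q$, and put $Z=(L\otimes I)P'(L\otimes I)^{\mathsf T}$. The matrix $G=L^{\mathsf T}L$ satisfies $\mathbb EG=I$ and

$$
\mathbb E\,G_{kl}G_{k'l'}=\delta_{kl}\delta_{k'l'}+\tfrac1q(\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'}).
$$

Hence $\mathbb E\operatorname{tr}Z=R'$. Denoting by $P'_{kl}$ the blocks of $P'$ with respect to mode $j$, we also get

$$
\mathbb E\operatorname{tr}Z^2=\operatorname{tr}(P'^2)+\frac1q\sum_{k,l}\operatorname{tr}(P'_{kl}P'_{kl})+\frac1q\operatorname{tr}\big((\operatorname{tr}_jP')^2\big)\le3R'.
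$$

Here the sum in the middle is at most $\sum_{k,l}\|P'_{kl}\|_F^2=\operatorname{tr}(P'^2)\le R'$.

Let $\nu$ be the number of eigenvalues of $Z$ exceeding $\eta/2$. Since $\operatorname{rank}Z\le R$,

$$
\operatorname{tr}Z\le\eta R/2+(\nu\operatorname{tr}Z^2)^{1/2}.
$$

Taking expectations and using the Cauchy–Schwarz inequality yields $\mathbb E\nu\ge R'/12\ge\eta R/12$. As $\nu\le R$, the event $\nu\ge\eta R/24$ has probability at least $\eta/24$.

Write $L\mathbf Y$ for the application of $L$ to mode $j$ of a tensor $\mathbf Y$. We have $\mathbb E\|L\mathbf Y\|^2=\|\mathbf Y\|^2$, so $\|L\mathbf Y\|^2\le m\|\mathbf Y\|^2$ fails with probability at most $1/m$. We use this for $\mathbf X_m$, and for the residuals of the best approximations of rank at most $e^{b_um}$ in the cuts $u\in\mathcal U$. For large $m$ there is thus one $L$ for which all these bounds hold and $\nu\ge\eta R/24$.

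The tensors $L\mathbf X_m$ then satisfy (2.5) and the first bound in (2.4). Their Gram matrix in the cut $t$ dominates

$$
\sigma_R^{(t)}(\mathbf X_m)^2\,(L\otimes I)P(L\otimes I)^{\mathsf T},
$$

and the compression of this matrix by $I\otimes Q_j$ is $\sigma_R^{(t)}(\mathbf X_m)^2Z$. So the second bound in (2.4) holds with $\lceil\eta R/24\rceil$ in place of $R$. The new sequence is admissible, and $x_j$ has been replaced by $y_j<x_j$. This contradicts minimality. □

### 2.4 Removing dominant singular vectors

From now on, fix an admissible sequence with $x(t)=x(t^c)=a$. Because the matricization in $t$ has almost full rank, we can afford to remove all dominant directions from groups of modes on either side. This replaces the exact flattening of a single mode that is used for ranks in [5].

**Lemma 2.7** *Partition the modes into blocks, each contained in $t$ or in $t^c$. There is a function $s$ on the unions of blocks which satisfies (1.3), (1.4), $s(\emptyset)=0$ and $s(u)=s(u^c)$, and for which*

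1. *$s(B)=x(B)$ for every block $B$;*
2. *$s(u)\le b_u$ for every $u\in\mathcal U$ that is a union of blocks.*

*Proof* Let $N=\max(n_t,n_{t^c})$ and $D=m^2N/R$. Then $D=e^{o(m)}$, by the choice of the sequence.

Starting from $\mathbf Y=\mathbf X_m$, repeat the following step as long as possible. Choose a block $B$ with

$$
\sigma_1^{(B)}(\mathbf Y)^2>\frac D{n_B}\|\mathbf Y\|^2,
$$

and apply in $H_B$ the projection onto the orthogonal complement of a leading left singular vector.

Such a step requires $n_B>D$. It multiplies $\|\mathbf Y\|^2$ by a factor of at most $e^{-D/n_B}$, and it changes $M^{(t)}_{\mathbf Y}$ by a matrix of rank at most $N/n_B$. Let $\kappa$ be the sum of $1/n_B$ over the steps performed so far. Then $\|\mathbf Y\|^2\le e^{-D\kappa}\|\mathbf X_m\|^2$. Moreover, as long as $\kappa\le R/(2N)$,

$$
\|\mathbf Y\|^2\ge\tau_t(\mathbf X_m,R/2)^2\ge\tfrac R2\,\sigma_R^{(t)}(\mathbf X_m)^2\ge e^{-o(m)}. \tag{2.6}
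$$

Suppose that $\kappa$ exceeds $R/(4N)$ at some point. The first time this happens, $\kappa\le R/(4N)+1/D\le R/(2N)$ for $m\ge2$. So (2.6) applies, while

$$
\|\mathbf Y\|^2\le e^{-m^2/4+2Km+o(m)}.
$$

This is impossible for large $m$. Hence the process stops, and the final tensor $\mathbf Y$ satisfies (2.6).

The stopping rule gives $\log(n_B/D)\le S_{\mathbf Y}(B)\le\log n_B$ for every block. If $u\in\mathcal U$ is a union of blocks, none of the steps increases its singular values. By (2.5) and (2.6) we then have $\tau_u(\mathbf Y,e^{b_um})=o(\|\mathbf Y\|)$, and (1.5) gives $S_{\mathbf Y}(u)\le b_um+o(m)$. Now let $s$ be the limit of $S_{\mathbf Y}/m$ along a subsequence. □

The function $s$ depends on the partition, but the vector $x$ does not. Given $u\in\mathcal U$, take as blocks the nonempty intersections of $t,t^c$ with $u,u^c$. Lemma 2.7 and (1.4) yield

$$
|x(u\cap t)-x(u\cap t^c)|\le b_u\qquad\text{for all }u\in\mathcal U. \tag{2.7}
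$$

### 2.5 Construction of the graph

*Proof of Proposition 2.5* Call $w=(w_{ij})_{i\in t,\,j\in t^c}$ a *coupling* if it is nonnegative and has row sums $x_i$ and column sums $x_j$. Since $x(t)=x(t^c)=a$, the couplings form a nonempty compact set, and each of them has $\operatorname{cut}_w(t)=a$. We have to find one with $\operatorname{cut}_w(u)\le b_u$ for all $u\in\mathcal U$.

Write $w(I,J)=\sum_{i\in I,\,j\in J}w_{ij}$. For every coupling,

$$
\operatorname{cut}_w(u)=w(u\cap t,\,u^c\cap t^c)+w(u^c\cap t,\,u\cap t^c), \tag{2.8}
$$

and the difference of the two terms equals $x(u\cap t)-x(u\cap t^c)$. By (2.7), the desired bound therefore holds whenever one of the two terms vanishes. In particular, it holds if $u$ does not cross $t$.

*Case (T1).* Choose a coupling that minimizes $\sum_{v\in\mathcal U}\operatorname{cut}_w(v)$. Suppose that both terms in (2.8) are positive for some $u\in\mathcal U$. Then $w_{ij}>0$ and $w_{i'j'}>0$ for some $i,i'\in t$ and $j,j'\in t^c$ with $i,j'\in u$ and $i',j\notin u$.

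Move a small weight from each of the pairs $ij$, $i'j'$ to each of the pairs $ij'$, $i'j$. The result is again a coupling, and $\operatorname{cut}_w(u)$ decreases. The value $\operatorname{cut}_w(v)$ can increase only if $v$ splits the four modes as $ij\,|\,i'j'$. But $t$ splits them as $ii'\,|\,jj'$ and $u$ as $ij'\,|\,i'j$, so (T1) excludes such a $v$. This contradicts minimality.

*Case (T2).* We may assume $t=A\cup B$. Apply Lemma 2.7 with the blocks $A$, $B$ and the single modes of $t^c$. As in the greedy algorithm of Edmonds [10], define

$$
y_j=s(A\cup t^c_{\le j})-s(A\cup t^c_{<j}),\qquad j\in t^c.
$$

By (1.3) and (1.4), $|y_j|\le s(\{j\})=x_j$. The sum of all $y_j$ is $s(B)-s(A)=x(B)-x(A)$. Hence the numbers

$$
w_{Aj}=\tfrac12(x_j-y_j),\qquad w_{Bj}=\tfrac12(x_j+y_j)
$$

are nonnegative, and their sums over $j$ are $x(A)$ and $x(B)$. Distributing them among the modes $i$ of $A$ and of $B$, proportionally to $x_i$, gives a coupling $w$.

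Let $u\in\mathcal U$ cross $t$. After passing to the complement if necessary, $u=A\cup J$ with $J\subset t^c$. For $j\in J$, (1.3) gives $y_j\le s(A\cup J_{\le j})-s(A\cup J_{<j})$. Therefore

$$
\operatorname{cut}_w(u)=\sum_{j\in t^c\setminus J}w_{Aj}+\sum_{j\in J}w_{Bj}=s(A)+y(J)\le s(A\cup J)\le b_u.
$$

The last assertion of the proposition follows from (1.2). □

### 2.6 Numerical ranks

Proposition 2.5 also gives a statement at a single accuracy, without any assumption on the shape of the decay. Let $r_t(\mathbf X,\varepsilon)$ be the smallest integer $r\ge0$ with $\tau_t(\mathbf X,r)\le\varepsilon$.

**Theorem 2.8** *Let $t$ be tame for $\mathcal U$, let $c$ be a cover of $t$ by $\mathcal U$, and let $\eta>0$. There is a constant $C=C(d,c,\eta)$ such that every tensor of norm one with $N<\infty$ entries satisfies, for all $0<\varepsilon<1$,*

$$
r_t(\mathbf X,\Lambda\varepsilon)\le\Lambda\prod_{u\in\mathcal U}r_u(\mathbf X,\varepsilon)^{c_u},\qquad \Lambda=C\,(N/\varepsilon)^\eta.
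$$

*Proof* Otherwise there are counterexamples with $C\to\infty$. Since $r_t\le N$ and $r_u\ge1$, they have $N\to\infty$. After passing to a subsequence, we can index them by $m=\lceil\log(N/\varepsilon)\rceil$.

Let $r$ be the right-hand side of the violated inequality, so that $\tau_t(\mathbf X,r)>\Lambda\varepsilon$. Since $\sum_{k\le N}1/k\le1+m$, some integer $R>r$ satisfies

$$
R\,\sigma_R^{(t)}(\mathbf X)^2\ge\frac{\Lambda^2\varepsilon^2}{1+m}.
$$

Along a further subsequence, $\frac1m\log R\to a$ and $\frac1m\log r_u(\mathbf X,\varepsilon)\to\beta_u$, and the numbers $\frac1m\log n_j$ converge. The inequality $R>r$ gives $a\ge\eta+\sum_uc_u\beta_u$.

The tensors $\mathbf X/(\sqrt R\,\sigma_R^{(t)}(\mathbf X))$ form an admissible sequence with $K=1$, $\delta=\eta$ and any $b_u>\beta_u$. For $b_u$ close to $\beta_u$, this contradicts Proposition 2.5. □

## 3 The set of feasible decay rates

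### 3.1 Characterization for tame families

We can now solve Problem 1.4 for tame families. The construction of the tensors adapts the direct sums that realize extremal rank vectors in [5].

**Theorem 3.1** *Let $\mathcal T$ be a tame family of cuts, and let $h_t>0$ for $t\in\mathcal T$. The following are equivalent.*

1. *There is a tensor in $\ell^2\otimes\dots\otimes\ell^2$ whose singular values have algebraic rate $h_t$ in every $t\in\mathcal T$.*
2. *There is such a tensor with exponential rate $h_t$ in every $t\in\mathcal T$.*
3. *For every $t\in\mathcal T$ and every cover $c$ of $t$ by $\mathcal T$,*
$$
h_t\le\sum_{u\in\mathcal T}c_uh_u. \tag{3.1}
$$
4. *There is a finite set $W$ of graphs with $h_t=\max_{w\in W}\operatorname{cut}_w(t)$ for all $t\in\mathcal T$.*

*The implications $3\Rightarrow4$, $4\Rightarrow1$ and $4\Rightarrow2$ hold for arbitrary families.*

*Proof* $1\Rightarrow3$. If the singular values in $u$ have algebraic rate $h_u$, then $\varrho_u(\mathbf X,h)$ is finite exactly when $h>h_u$. Apply (2.3) with the parameters $(1+\varepsilon)h_u$. The right-hand side is finite, so $(1+\varepsilon)\sum_uc_uh_u>h_t$. Let $\varepsilon\to0$.

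$2\Rightarrow3$. Normalize $\|\mathbf X\|=1$, so that

$$
\varrho_u(\mathbf X,h)=\Big(\sum_k\sigma_k^{(u)}(\mathbf X)^p\Big)^{1+h/2},\qquad p=\frac{2h}{2+h}.
$$

For exponential rate $h_u$, comparison with an integral shows that the sum is of order $p^{-h_u}$ as $p\to0$. Hence $\varrho_u(\mathbf X,h)$ is of order $h^{-h_u}$ as $h\to0$. Applying (2.3) with the parameters $\varepsilon h_u$ gives

$$
\varepsilon^{-h_t}\le C\,\varepsilon^{-\sum_uc_uh_u}
$$

for small $\varepsilon$, with $C$ independent of $\varepsilon$. This implies (3.1).

$3\Rightarrow4$. For $t\in\mathcal T$, consider the linear program

$$
\max\big\{\operatorname{cut}_w(t):\ w\ge0\text{ supported on the pairs separated by }t,\ \operatorname{cut}_w(u)\le h_u\text{ for all }u\in\mathcal T\big\}. \tag{3.2}
$$

Its dual minimizes $\sum_uc_uh_u$ over the covers of $t$. By (3.1), and because $t$ covers itself, the common value is $h_t$. Let $W$ contain one maximizer for each $t$.

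$4\Rightarrow1,2$. Given a graph $w$ and $z\ge1$, place an identity matrix of size $\lceil z^{w_{ij}}\rceil$ between each pair of modes $i,j$. Let $\mathbf G_w(z)$ be the tensor product of these matrices, regarded as a tensor of order $d$ and normalized to norm one. In any cut $u$, its nonzero singular values are all equal, and their number lies between $z^{\operatorname{cut}_w(u)}$ and $2^{d^2}z^{\operatorname{cut}_w(u)}$. Put

$$
\mathbf X=\bigoplus_{l\ge0}\ \bigoplus_{w\in W}\varepsilon_l\,\mathbf G_w(2^l),
$$

with $\varepsilon_l=2^{-l}$ in the algebraic case and $\varepsilon_l=e^{-2^l}$ in the exponential case. The summands occupy orthogonal subspaces in every mode. So in every cut, the singular values of $\mathbf X$ are those of the summands taken together.

Fix $u\in\mathcal T$. Discarding all levels above $l$ shows, with $C$ independent of $l$, that

$$
\tau_u(\mathbf X,C\,2^{lh_u})\le C\varepsilon_l.
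$$

A summand of level $l$ with $\operatorname{cut}_w(u)=h_u$ shows that

$$
\sigma_k^{(u)}(\mathbf X)\ge C^{-1}\varepsilon_l\,2^{-lh_u/2}\qquad\text{for }k\le2^{lh_u}.
$$

We also have $\sigma_k^{(u)}(\mathbf X)\le(k/2)^{-1/2}\tau_u(\mathbf X,k/2)$. Using the two estimates with suitable levels satisfying $2^l\asymp k^{1/h_u}$ gives the required rate in both cases. □

The covers of $t$ form a polyhedron, and only its vertices are needed in (3.1). Thus finitely many linear inequalities describe the feasible rates of a tame family. Feasibility can be decided by solving the $|\mathcal T|$ linear programs (3.2), each with at most $d^2/4$ variables.

### 3.2 Tensors of order four

For $d=4$ the conditions can be written down by hand. We abbreviate $h_i=h_{\{i\}}$ and $h_{ij}=h_{\{i,j\}}$, so that $h_{12}=h_{34}$, and so on.

**Corollary 3.2** *Seven positive numbers are the algebraic rates, or equivalently the exponential rates, of the seven matricizations of some tensor of order four if and only if, whenever $\{i,j,k,l\}=\{1,2,3,4\}$,*

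$$
h_{ij}\le h_i+h_j,\qquad h_i\le h_j+h_{ij}, \tag{3.3}
$$

$$
h_i\le h_{ij}+h_{ik},\qquad h_{il}\le h_{ij}+h_{ik},\qquad 2h_i\le h_{ij}+h_{ik}+h_{il}. \tag{3.4}
$$

*Proof* It suffices to consider covers with $c_t=0$. Each cut other than $t$ separates at most two of the pairs separated by $t$. Therefore the covers are the fractional edge covers of a small graph whose vertices are these pairs.

For $t=\{i\}$, this graph is a triangle with a loop at each vertex. The extreme covers are the minimal integral covers and the triangle with weights $1/2$. For $t=\{i,j\}$, it is the complete graph on four vertices, and the extreme covers are its perfect matchings and spanning stars.

This yields (3.3) and (3.4), together with $h_i\le h_j+h_k+h_l$ and $h_{ij}\le h_i+h_k+h_{il}$. The last two follow from (3.3). □

These are the inequalities known for logarithms of ranks [5,21]. The conditions (3.3) live in a single dimension tree, while (3.4) involve crossing cuts. For example, take

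$$
h_1=h_2=h_3=h_4=2,\qquad h_{12}=h_{13}=1.
$$

With $h_{14}=3$, the rates are feasible on every dimension tree separately, but no tensor has all of them. With $h_{14}=2$, they are feasible simultaneously.

### 3.3 Symmetric and antisymmetric tensors

For a symmetric or antisymmetric tensor, the singular values in $t$ depend only on $|t|$. Here all matricizations can be treated in every order. In this subsection, $h_k$ denotes the rate of the cuts with $k$ elements.

**Theorem 3.3** *Let $d\ge3$, and let $h_1,\dots,h_{d-1}$ be positive with $h_k=h_{d-k}$. There is a symmetric tensor of order $d$ whose singular values have algebraic rate $h_{|t|}$ in every cut $t$ if and only if*

$$
\frac{h_1}1\ge\frac{h_2}2\ge\dots\ge\frac{h_{d-1}}{d-1}. \tag{3.5}
$$

*The same holds for antisymmetric tensors, and for exponential rates.*

*Proof* A cut with $k+1$ elements is covered by its $k$-element subsets with weights $1/k$. These cuts form a tame family, since any three of them lack four modes as in (T1): all are contained in the given set and omit at most one of its elements, so no cut of the family that splits four modes into two pairs can be joined by two others doing so differently, unless all three omit different modes of the four. We only need the simpler fact that the given cut crosses none of its subsets, and so is tame for them. The arguments for $1\Rightarrow3$ and $2\Rightarrow3$ in Theorem 3.1 use nothing more, and give $h_{k+1}\le\frac{k+1}kh_k$.

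Conversely, assume (3.5). Let $|t|=k$, and give each pair separated by $t$ the weight $h_k/(k(d-k))$. For a cut $u$ with $l$ elements, put $\xi=|u\cap t|/k$ and $\zeta=|u\cap t^c|/(d-k)$. Then

$$
\operatorname{cut}_w(u)=h_k(\xi+\zeta-2\xi\zeta).
$$

This function is convex on the segment $k\xi+(d-k)\zeta=l$ in the unit square, so it is maximal at an endpoint.

At an endpoint with $\zeta=0$ we have $l\le k$, and the value is $h_kl/k\le h_l$. At an endpoint with $\xi=0$ we have $l\le d-k$, and the value is $h_{d-k}\,l/(d-k)\le h_l$. The other endpoints reduce to these by replacing $(\xi,\zeta,l)$ with $(1-\xi,1-\zeta,d-l)$.

Hence $\operatorname{cut}_w(u)\le h_{|u|}$ for all $u$, with equality for $u=t$. The construction in Theorem 3.1 now gives a tensor $\mathbf X\in H_1\otimes\dots\otimes H_d$ with the required rates in all cuts.

Regard $H_1,\dots,H_d$ as mutually orthogonal subspaces of one Hilbert space. Sum $\mathbf X$ over all permutations of the modes, with signs in the antisymmetric case. In a cut with $k$ elements, the matricization of this sum is, up to isometries, the direct sum of the matrices $\sqrt{k!\,(d-k)!}\;M^{(u)}_{\mathbf X}$ over all subsets $u$ with $|u|=k$. Merging finitely many sequences of the same rate preserves that rate. □

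### 3.4 Families that are not tame

For an arbitrary family, the inequalities (3.1) remain sufficient for feasibility. We have proved the necessity of such an inequality only when $t$ is tame for the support of the cover, and we do not claim it in general. Lemmas 2.6 and 2.7 hold without restriction, and tameness enters only in the construction of the graph in Sect. 2.5.

The first cases outside our results occur for $d=6$. For example, $t=\{1,2,3\}$ is covered by $\{1,2,5\}$, $\{1,2,6\}$, $\{1,3,5\}$ and $\{1,3,6\}$ with weights $1/2$, but is not tame for these cuts. The present argument does not decide whether the corresponding inequality (2.3) holds.

## References

1. Araki, H., Lieb, E.H.: Entropy inequalities. Commun. Math. Phys. **18**, 160–170 (1970)
2. Bandelt, H.-J., Dress, A.W.M.: A canonical decomposition theory for metrics on a finite set. Adv. Math. **92**(1), 47–105 (1992)
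3. Blei, R.C.: Fractional Cartesian products of sets. Ann. Inst. Fourier **29**(2), 79–105 (1979)
4. Bulois, M., Denis, R., Ressayre, N.: An algorithm to compute the Kronecker cone and other moment cones. arXiv:2505.08812 (2025)
5. Cadney, J., Huber, M., Linden, N., Winter, A.: Inequalities for the ranks of multipartite quantum states. Linear Algebra Appl. **452**, 153–171 (2014)
6. Collins, B.: The failure of simultaneous quantum typicality. arXiv:2609.25726 (2026)
7. De Lathauwer, L., De Moor, B., Vandewalle, J.: A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. **21**(4), 1253–1278 (2000)
8. Domanov, I., Stegeman, A., De Lathauwer, L.: On the largest multilinear singular values of higher-order tensors. SIAM J. Matrix Anal. Appl. **38**(4), 1434–1453 (2017)
9. Dupuis, F.: Chain rules for quantum Rényi entropies. J. Math. Phys. **56**, 022203 (2015)
10. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
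11. Grasedyck, L.: Hierarchical singular value decomposition of tensors. SIAM J. Matrix Anal. Appl. **31**(4), 2029–2054 (2010)
12. Hackbusch, W., Uschmajew, A.: On the interconnection between the higher-order singular values of real tensors. Numer. Math. **135**(3), 875–894 (2017)
13. Horodecki, M., Oppenheim, J., Winter, A.: Quantum state merging and negative information. Commun. Math. Phys. **269**, 107–136 (2007)
14. Klyachko, A.: Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113 (2004)
15. Krämer, S.: A geometric description of feasible singular values in the tensor train format. SIAM J. Matrix Anal. Appl. **40**(3), 1153–1178 (2019)
16. Lieb, E.H., Ruskai, M.B.: Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys. **14**, 1938–1941 (1973)
17. Linden, N., Mosonyi, M., Winter, A.: The structure of Rényi entropic inequalities. Proc. R. Soc. A **469**, 20120737 (2013)
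18. Morelli, S.: Dimension-free marginal inequalities for pure three-party states. arXiv:2610.28162 (2026)
19. Oseledets, I.V.: Tensor-train decomposition. SIAM J. Sci. Comput. **33**(5), 2295–2317 (2011)
20. Schneider, R., Uschmajew, A.: Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. J. Complex. **30**(2), 56–71 (2014)
21. Song, Z., Chen, L., Sun, Y., Hu, M.: Proof of a conjectured 0-Rényi entropy inequality with applications to multipartite entanglement. IEEE Trans. Inf. Theory **69**(4), 2385–2399 (2023)
22. The five-party Schmidt-rank cone and four-party Rényi-0 inequalities. Preprint, arXiv:2612.33726 (2026)

**Correction to the proof of Theorem 3.3.** The second sentence of that proof ("These cuts form a tame family, …") is false in general and should be deleted. It is not used. Necessity requires only that the cut with $k+1$ elements is tame for its $k$-element subsets, which holds by (T1) because it crosses none of them. The theorem is unchanged.
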